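# HOW MUCH CAN ORDERING THE DATA IMPROVE RECURSIVE ESTIMATION FROM INCOMPLETE DATA?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Titterington's recursion, with gains of order $1/k$, uses the complete-data information in place of the observed-data information. For data in random order its rate is governed by the smallest fraction of information observed. We ask what can be gained by ordering the data according to finitely many patterns, the data being missing completely at random.

For non-anticipating orders chosen independently of the starting value, a local lower bound shows that the exponent of convergence cannot exceed the largest *mean* fraction of information in a pattern. Under irreducibility and eigenvalue-crossing conditions, every smaller exponent up to $1/2$ is attained.

Matching global bounds are obtained for a class of multinomial designs and for a Normal mean with known one-factor covariance. For every $\varepsilon>0$ there is a Normal example, without complete cases, in which random order is no faster than $n^{-\varepsilon}$, whatever the pattern frequencies, while a fixed order gives $n^{-1/2}$. For fixed orders and regular estimators, efficiency is shown to require monotone patterns.

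AMS Subject Classifications: 62F12, 62L12, 62L20, 93D15.

Key Words: Incomplete data, recursive EM, order dependence, lower bounds, switched linear systems.

## SIGNIFICANCE AND EXPLANATION

A recursive estimator takes its data one at a time, so somebody must decide which come first. When values are missing, the decision can be based on which values each case has.

One might expect the best policy to be a well chosen steady mixture of the kinds of case. It is sometimes far better to take them in runs. Weakly informative cases can turn the current error into a direction that the more informative cases then remove. This paper shows how much can be gained in this way and identifies examples in which the exponent obtained cannot be improved.

## 1. INTRODUCTION

Titterington (1982) proposed estimating $\theta\in\mathbb R^s$ from incomplete observations by a recursion closely related to the EM algorithm. Suppose the $k$th observation has missingness pattern $r_k\in\{1,\dots,R\}$, and let $S_r$ be the score for pattern $r$. Allowing a weight $a\ge1$ for the starting value $\zeta$, his recursion (9) is

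$$\theta_k=\theta_{k-1}+\gamma_k I_c(\theta_{k-1})^{-1}S_{r_k}(y_k,\theta_{k-1}),\qquad \gamma_k=\frac1{k+a},\quad\theta_0=\zeta, \tag{1}$$

where $I_c$ is the information in a complete observation.

For identically distributed data, with information $I$, the behaviour of (1) depends on the smallest eigenvalue $\lambda$ of $I_c^{-1}I$. The $\sqrt n$ theory needs $\lambda>1/2$ (Sacks, 1958; Fabian, 1968; Titterington, 1982, Theorem 1). For $\lambda<1/2$ the appropriate normalization is $n^{\lambda}$; see Zhang (2016). Cappé and Moulines (2009) avoid the restriction by using slower gains and averaging. Here we keep the recursion as it stands and vary the order of the data, which Titterington treated as asymptotically immaterial.

**Example 1.1. Complete cases first.** Let $x\sim N(\theta,1)$ be observed with probability $p$ and otherwise be lost. In random order $\lambda=p$. If the observed cases come first, (1) gives their mean to within $O_p(n^{-1})$.

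The question is harder when there are no complete cases and every pattern leaves part of $\theta$ undetermined. Theorem 1 bounds the exponent, locally and for the orders defined in Section 2, by a mean eigenvalue. Theorem 2 shows that eigenvalues which cross transversally, as the mixture of patterns varies, can be replaced by their mean, provided the patterns satisfy an irreducibility condition. Section 3 gives matching global bounds in two examples, and Section 4 deals with asymptotic variances.

Order dependence has been handled elsewhere by averaging over permutations (Tokdar et al, 2009). Chosen permutations are also known to speed up repeated passes of stochastic gradient descent (Lu et al, 2022). Our concern is with the statistical rate of a single pass.

The closest ideas come from control theory and dynamics. An added rotation can replace an extreme eigenvalue by the mean eigenvalue (Arnold et al, 1983; Lelièvre et al, 2013). Bochi and Viana (2005) and Bochi and Morris (2015) merge adjacent exponents by perturbing matrix products, and Lemma 2 adapts their idea. We can neither add a rotation nor perturb the information matrices, and Lemma 1 supplies the substitute. It is related to the use of invariant cones in bilinear control (do Rocio et al, 2006).

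## 2. SOME BOUNDS ON THE RATE

Let $\theta^*$ be the true value and $e_k=\theta_k-\theta^*$. Choose linear coordinates in which $I_c(\theta^*)=\mathrm{Id}$, and write $P_r$ for the information in pattern $r$ at $\theta^*$. Thus $0\preceq P_r\preceq\mathrm{Id}$. Put $H_r=I_c^{-1}S_r$. We use $c,C$ for positive constants.

**(C1) Smoothness.** On a ball about $\theta^*$, $H_r(y,\cdot)$ is twice continuously differentiable. It and its first two derivatives are bounded in norm by $M_r(y)$, where $EM_r^2<\infty$. At $\theta^*$ the usual identities $EH_r=0$ and $E\,DH_r=-P_r$ hold.

Call an order *admissible* if

(i) given the earlier observations and $r_1,\dots,r_k$, the observation $y_k$ has the distribution belonging to $r_k$ and $\theta^*$;

(ii) the sequence $(r_k,y_k)$ is independent of $\zeta$.

The order may depend on $n$, on the earlier observations and even on $\theta^*$. If data are missing completely at random, every rearrangement based only on the patterns is admissible. Sequential designs that do not use $\zeta$ are also admissible.

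For a probability vector $q$, let $\lambda_1(q)\le\dots\le\lambda_s(q)$ be the eigenvalues of $P(q)=\sum q_rP_r$. Define

$$\tau_j=\max_q\frac{\lambda_1(q)+\dots+\lambda_j(q)}{j},\qquad \tau=\tau_s=\max_r\frac{\operatorname{tr}P_r}{s}.$$

Then $\tau_1$ is the best value of $\lambda$ available in random order. Let $A_n(\eta)$ be the event that $|e_k|\le\eta$ for $0\le k\le n$.

**Theorem 1.** Assume (C1) and let $\alpha>\tau$. There are $\eta>0$ and $C$ such that, for all $a\ge 1$, all admissible orders and every random $\zeta$ with a density,

$$\limsup_{n\to\infty}\Pr\{A_n(\eta),\ |e_n|\le n^{-\alpha}\}\le C/a .$$

*Proof:* Write $M_k=M_{r_k}(y_k)$, and let $B$ be the event that $\gamma_kM_k\le1/2$ for all $k\le n$. By Chebyshev's inequality, $\Pr(B^c)\le C/a$.

On $B$, each step of (1) is injective on the ball of radius $\eta$. Hence $\zeta\mapsto\theta_n$ is injective on the set of starting values for which $A_n(\eta)$ holds. Its Jacobian $J_n$ satisfies

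$$\log J_n\ge\sum_{k\le n}\gamma_k\operatorname{tr}DH_{r_k}(y_k,\theta_{k-1})-s\sum_{k\le n}\gamma_k^2M_k^2 .$$

The second sum has bounded expectation. Until the path leaves the ball, each trace has conditional mean at least $-s\tau-C_1\eta$, and the centred first sum is a martingale with bounded variance. Therefore

$$\Pr\{B,\ A_n(\eta),\ J_n<n^{-s\tau-2C_1\eta}\}\to0 .$$

Now fix the data and their order, with $B$ holding. Consider the starting values for which $A_n(\eta)$ holds, $J_n\ge n^{-s\tau-2C_1\eta}$ and $|e_n|\le n^{-\alpha}$. By change of variables, they have volume at most $Cn^{-s(\alpha-\tau)+2C_1\eta}$, which tends to zero for small $\eta$. Since $\zeta$ is independent of the data and has a density, their probability also tends to zero. ∎

For the converse we use two algebraic conditions. Say that a set of linear maps of a space is *generating* if, together with the identity, it generates all linear maps of that space as a Lie algebra.

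**(C2) Irreducibility.** The set $\{P_1,\dots,P_R\}$ is generating.

**(C3) Crossing at $i$.** For some $q$, $\lambda_i(q)=\lambda_{i+1}(q)$. Moreover, if $\mathcal E$ is the corresponding eigenspace of $P(q)$, the compressions to $\mathcal E$ of those $P_r$ with $q_r>0$ are generating.

For a double eigenvalue, the last requirement says only that two of the compressions do not commute.

**Theorem 2.** Let $1\le j\le s$. Assume (C1), (C2), and (C3) for every $i<j$, and let $0<\alpha<\tau_j$. There is a periodic step function $r(\cdot)$ for which the order

$$r_k=r(\log(k+a)) \tag{2}$$

has the following property. Given $\varepsilon,\eta>0$, if $a$ is large enough and $\zeta$ is close enough to $\theta^*$, then for some $K$

$$\liminf_{n\to\infty}\Pr\{A_n(\eta),\ |e_n|\le Kn^{-\min(\alpha,1/2)}\}\ge1-\varepsilon .$$

For any fixed $\delta>0$, it is enough to follow (2) for $k\le\delta n$ and any admissible order thereafter.

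The last assertion makes the order feasible for any sample in which each pattern has frequency at least $\delta$. With $j=s$, the thresholds in Theorems 1 and 2 coincide.

We need three lemmas. A *schedule* is a list of patterns $r_1,\dots,r_l$ with durations $t_1,\dots,t_l\ge0$. Its length is $T=\sum t_m$, and its matrix, by which we also denote it, is

$$G=e^{-t_lP_{r_l}}\cdots e^{-t_1P_{r_1}} .$$

We write $\Lambda^i$ for the $i$th exterior power, and recall that the action of the Lie algebra of all $s\times s$ matrices on $\Lambda^i\mathbb R^s$ is irreducible.

**Lemma 1.** Assume (C2), and (C3) at $i$. For any $v,w\in\Lambda^i\mathbb R^s$ there is a schedule $F$ with $\langle w,(\Lambda^iF)v\rangle=0$.

*Proof:* Suppose not. Then $v,w\ne0$. Shrinking the durations connects every schedule to the identity, so the inner product has constant sign, say positive. Let $\mathcal S$ be the closure of the set of positive multiples of the matrices $\Lambda^iF$. It is a semigroup, and $\langle w,Xv\rangle\ge0$ for all $X\in\mathcal S$.

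Define symmetric matrices $D_r$ by $e^{tD_r}=\Lambda^ie^{-tP_r}$. Take $q$ and $\mathcal E$ from (C3). Let $D=\sum q_rD_r$ have largest eigenvalue $\mu$, with orthogonal eigenprojection $\Pi$. The range of $\Pi$ is $\omega\wedge\Lambda^h\mathcal E$, where $\omega$ is the product of the eigenvectors of $P(q)$ with eigenvalues below $\lambda_i(q)$. Because $\lambda_i(q)=\lambda_{i+1}(q)$, we have $0<h<\dim\mathcal E$.

Suppose $q_r>0$, and let $u$ be any real number, *of either sign*. For large $t$, the matrix $tD+uD_r$ is a nonnegative combination of $D_1,\dots,D_R$. By the Lie product formula, $\exp\{t(D-\mu\,\mathrm{Id})+uD_r\}$ belongs to $\mathcal S$. First-order perturbation of the eigenvalue $\mu$ gives, as $t\to\infty$,

$$\exp(u\Pi D_r\Pi)\,\Pi\in\mathcal S .$$

Identify the range of $\Pi$ with $\Lambda^h\mathcal E$. There this matrix acts as a positive multiple of $\Lambda^h\exp(-uP_r^{\mathcal E})$, where $P_r^{\mathcal E}$ is the compression. By (C3), these one-parameter groups and the positive scalars generate all maps of $\mathcal E$ with positive determinant.

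In particular $(\Lambda^hU)\Pi\in\mathcal S$ for every $U$ which, in a fixed basis of $\mathcal E$, is diagonal with entries $\pm1$ and determinant $1$. The sum of $\Lambda^hU$ over these $U$ is zero. Indeed, for any set of $h$ indices, changing one sign inside the set and one outside reverses the corresponding diagonal entry.

For $X,Y\in\mathcal S$, the numbers $\langle w,X(\Lambda^hU)\Pi Yv\rangle$ are thus nonnegative and sum to zero. Taking $U=\mathrm{Id}$ gives $\langle X^Tw,\Pi Yv\rangle=0$.

The span of the vectors $Yv$ is invariant under every $D_r$. By (C2) it is the whole space, and the same holds for the vectors $X^Tw$. Hence $\Pi=0$, a contradiction. ∎

**Lemma 2.** Under the conditions of Theorem 2, some schedule of length $T>0$ has spectral radius less than $e^{-\alpha T}$.

*Proof:* Let a schedule $G$ of length $T>0$ have eigenvalues $z_1,\dots,z_s$, in decreasing order of modulus. Set

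$$L_0(G)=0,\qquad L_m(G)=-T^{-1}\log|z_1\cdots z_m| .$$

The sequence $L_m$ is convex, and $0\le L_m\le m$. Let $\mathcal C$ be the closure of the set of these sequences. Approximating $e^{-P(q)}$ by schedules shows that $\mathcal C$ has a member with $L_j\ge j\tau_j$. Among such members choose $L^*$ to maximize $L_1+\dots+L_j$. It suffices to show that $L^*$ is linear on $0,\dots,j$, for then $L_1^*\ge\tau_j>\alpha$.

Consider any schedule $G$ whose sequence has

$$\kappa=L_{i-1}-2L_i+L_{i+1}>0$$

at some $0<i<j$. Then $\Lambda^iG$ has a simple, real, dominant eigenvalue, and its other eigenvalues have modulus at most $e^{-T(L_i+\kappa)}$. Let $v,w$ be its dominant right and left eigenvectors, and choose $F$ by Lemma 1.

Let $L'$ be $L$ with $L_i$ raised by $\kappa/2$. This replaces two adjacent slopes by their mean, so $L'$ is convex. The dominant eigenvalue contributes nothing to $\operatorname{tr}\{(\Lambda^iG)^\nu\Lambda^iF\}$. Hence, as $\nu\to\infty$,

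$$|\operatorname{tr}\Lambda^m(G^\nu F)|\le\exp\{-\nu TL'_m+o(\nu)\},\qquad m=0,\dots,s. \tag{3}$$

Up to sign, these traces are the coefficients of the characteristic polynomial of $G^\nu F$. If $z'_1,\dots,z'_s$ are its ordered roots, Jensen's formula gives, for every $\rho>0$,

$$|z'_1\cdots z'_m|\,\rho^{s-m}\le\prod_{l=1}^s\max(|z'_l|,\rho)\le\sum_{l=0}^s|\operatorname{tr}\Lambda^l(G^\nu F)|\,\rho^{s-l}.$$

Take $\rho=e^{-\nu Tg}$, where $g$ is the slope of a supporting line of $L'$ at $m$. Then (3) yields $|z'_1\cdots z'_m|\le\exp\{-\nu TL'_m+o(\nu)\}$. The schedule $G^\nu F$ has length $\nu T+O(1)$, so $\mathcal C$ has a member that is termwise at least $L'$.

If $L^*$ had a positive second difference at some $0<i<j$, we could apply this to schedules whose sequences tend to $L^*$. By compactness, $\mathcal C$ would have a member termwise at least $L^*$ and strictly larger at $i$. That contradicts the choice of $L^*$. ∎

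**Lemma 3.** Assume (C1). Suppose a schedule has spectral radius less than $e^{-\alpha T}$, where $\alpha>0$ and $\alpha\ne1/2$. Repeat it periodically to define $r(\cdot)$, and use (2) for $k>m$. Let $\sigma$ be the first $k\ge m$ with $|e_k|>\eta$. For small $\eta$, conditionally on the first $m$ steps,

$$E\{|e_k|^2;\ \sigma>k\}\le C|e_m|^2\Big(\frac{m+a}{k+a}\Big)^{2\alpha}+C(k+a)^{-\min(2\alpha,1)},$$

$$\Pr(\sigma<\infty)\le C\eta^{-2}\{|e_m|^2+(m+a)^{-1}\}.$$

The constant $C$ does not depend on $m$ or $a$.

*Proof:* Let $\Psi(v,u)$ be the transition matrix of $\dot x=-P_{r(u)}x$, and put

$$Q(u)=\int_u^\infty e^{2\alpha(v-u)}\Psi(v,u)^T\Psi(v,u)\,dv .$$

The integral converges, and $Q$ is periodic, Lipschitz and positive definite. Between switches of pattern,

$$Q'=-\mathrm{Id}-2\alpha Q+P_{r(u)}Q+QP_{r(u)} .$$

Let $W_k=e_k^TQ(\log(k+a))e_k$. Suppose $k\le\sigma$ and step $k$ contains no switch. By (C1),

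$$E(W_k\mid\text{past})=(1-2\alpha\gamma_k)W_{k-1}-\gamma_k|e_{k-1}|^2+O(\gamma_k|e_{k-1}|^3+\gamma_k^2).$$

For small $\eta$ the second term absorbs the cubic one. A step containing a switch adds $O(\gamma_kW_{k-1})$. A switch at time $u$ has $\gamma_k\le e^{-u}$, so the sum of $\gamma_k$ over such steps is bounded. Thus

$$E(W_k\mid\text{past})\le(1-2\alpha\gamma_k+\epsilon_k)W_{k-1}+C\gamma_k^2, \tag{4}$$

with deterministic $\epsilon_k\ge0$ and $\sum\epsilon_k\le C$.

Iterating (4) gives the first bound. It also gives $EW_{k\wedge\sigma}\le C\{W_m+(m+a)^{-1}\}$, and the second bound follows by Markov's inequality. ∎

*Proof of Theorem 2:* We may take $\eta$ small and increase $\alpha$ slightly, so that $\alpha\ne1/2$. Apply Lemma 2, and then Lemma 3 with $m=0$.

For the last assertion, under any admissible order and until the path leaves the ball,

$$E(|e_k|^2\mid\text{past})\le(1+C\gamma_k)|e_{k-1}|^2+C\gamma_k^2 .$$

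Over $\delta n<k\le n$ this multiplies the stopped mean square by a bounded factor and adds $O(n^{-1})$. ∎

## 3. SOME EXAMPLES

Both examples use the following fact. *If vectors $u_1,\dots,u_m$ span a space and no two are orthogonal, then the matrices $u_iu_i^T$ are generating.* To see this, let $X=uu^T$, $Y=vv^T$ and $t=u^Tv\ne0$. Then

$$[X,Y]=t(uv^T-vu^T),\qquad [X,[X,Y]]=t|u|^2(uv^T+vu^T)-2t^2X .$$

The Lie algebra therefore contains every $u_iu_j^T$.

**Example 3.1. Incompletely classified multinomial.**

There are $N\ge3$ cells with positive probabilities $\theta(x)$. A pattern is a partition of the cells, and $y$ is the class containing the observation. Recursion (1) becomes

$$\theta_k=(1-\gamma_k)\theta_{k-1}+\gamma_k\,\theta_{k-1}(\cdot\mid y_k).$$

Call a pattern *simple* if it records only whether one specified cell occurred, as in Titterington's Example 3.1. Suppose all $N$ simple patterns are available, together with any others. Let $b_r$ be the number of classes in pattern $r$, and let $b=\max b_r$.

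Identify the tangent space with the functions of mean zero in $L^2(\theta^*)$. Then $P_r$ is conditional expectation given the partition, so that

$$\tau=\frac{b-1}{N-1}.$$

The simple pattern for cell $x$ projects on $u_x=1_x-\theta^*(x)$. These vectors span the space and no two are orthogonal, so (C2) holds. Moreover,

$$\sum_x\{1-\theta^*(x)\}P_x=\mathrm{Id}.$$

Hence (C3) holds at every $i$, whatever $\theta^*$ may be. In this example the restrictions to a neighbourhood can be removed.

**Theorem 3.** In Example 3.1, fix any $a\ge1$.

(i) If $\alpha>\tau$, the order is admissible and $\zeta$ has a density, then $\Pr(|e_n|\le n^{-\alpha})\to0$.

(ii) If $0<\alpha<\tau$, there is an admissible order, not depending on $\theta^*$, such that $e_n=O_p(n^{-\min(\alpha,1/2)})$ for all interior $\theta^*$ and $\zeta$. Only the first $\delta n$ positions need be prescribed, for any fixed $\delta>0$.

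*Proof:* Let $K_k=\sum_x\theta^*(x)\log\{\theta^*(x)/\theta_k(x)\}$. At step $k$ write $r=r_k$, $m=k-1+a$, $\pi_y=\theta^*(y)$ and $t_y=\theta_{k-1}(y)$. If class $y$ is observed,

$$K_k-K_{k-1}=\log(1+1/m)-\pi_y\log\{1+1/(mt_y)\}.$$

Put $\tilde t_y=(mt_y+1)/(m+b_r)$ and $\chi_k^2=\sum_y(\pi_y-\tilde t_y)^2/\tilde t_y$. Since $\log(1+1/z)\ge1/(z+1)$,

$$E(K_k-K_{k-1}\mid\text{past},r_k)\le\frac1m-\frac{1+\chi_k^2}{m+b_r}\le\frac N{m^2}-\frac{\chi_k^2}{m+N}. \tag{5}$$

Consequently $\max_{k\le n}K_k$ and $\sum_{k\le n}\gamma_k\chi_k^2$ are $O_p(1)$, uniformly over admissible orders. In particular, with probability as near one as we wish, all the $\theta_k(x)$ stay above a positive constant.

(i) We use the measure $d\theta/\prod_x\theta(x)$. For a given class $y$, it is the product of $dt_y/\{t_y(1-t_y)\}$ and measures on the conditional distributions within $y$ and within its complement. A step fixes both conditional distributions and sends $t_y$ to $(mt_y+1)/(m+1)$. It is therefore injective, with Jacobian

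$$\{1+\gamma_k(t_y^{-1}-1)\}^{-1}\ge\exp\{-\gamma_k(t_y^{-1}-1)\}.$$

While the cell probabilities are bounded below, $t_y^{-1}-1$ is bounded, with conditional mean

$$\sum_y\pi_y/t_y-1=b_r-1+O(\chi_k+1/m).$$

By the Cauchy–Schwarz inequality, $\sum\gamma_k\chi_k=O_p(\sqrt{\log n})$. Hence

$$\log J_n\ge-(b-1)\log n-O_p(\sqrt{\log n}).$$

The target ball has measure $O(n^{-(N-1)\alpha})$, and the change of variables used for Theorem 1 completes the argument.

(ii) Cycle through the simple patterns for the first $m_n=\lceil\log n\rceil$ steps. If the cycling continued for ever, (5) would imply that $K_k$ converges and $\sum\gamma_k\chi_k^2<\infty$, almost surely. Along a subsequence of whole cycles all the $\chi_k$ would tend to zero. Since steps have size $O(1/k)$, $\theta_k$ would tend to $\theta^*$ along that subsequence, and hence $K_k\to0$. It follows that $e_{m_n}\to0$ in probability.

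Use as a pilot estimate the value that the recursion would have reached at step $m_n$ from the uniform starting value. It is consistent and does not involve $\zeta$.

Choose $\alpha'\in(\alpha,\tau)$ with $\alpha'\ne1/2$. At each parameter value Lemma 2 provides a schedule for $\alpha'$. By continuity of the spectral radius, the same schedule serves throughout a neighbourhood. Cover the open simplex by a countable, locally finite family of compact sets, each served by one schedule.

After step $m_n$, use the schedule of the first set containing the pilot. With probability tending to one, that set is among the finitely many containing $\theta^*$. Lemma 3 and the last part of the proof of Theorem 2 give

$$e_n=O_p\{(m_n/n)^{\alpha'}+n^{-\min(\alpha',1/2)}\},$$

which suffices. ∎

Thus an admissible order gives $\sqrt n$-consistency if some pattern has more than $(N+1)/2$ classes. If every pattern has fewer, no admissible order does so from a starting value with a density.

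**Example 3.2. Normal mean with missing values.**

Let $x\sim N(\theta,\Sigma)$ in $s\ge3$ dimensions. Suppose $\Sigma=\Delta+\phi\phi^T$ is known, where $\Delta$ is positive diagonal and every $\phi_i\ne0$. A case reports either a single variable, which may be any of the $s$, or the first $b$ variables, where $2\le b<s$. Call the latter the *long* pattern. There are no complete cases.

Let $R_n$ be the root mean squared error when $\zeta$ is uniform on a fixed ball, and put

$$\beta=\frac{b-1}{s-1}.$$

**Theorem 4.** In Example 3.2, fix any $a\ge1$.

(i) Every order independent of $\zeta$, even one chosen after inspecting all the values, has $R_n\ge cn^{-\beta}$.

(ii) For $0<\alpha<\beta$, there is a fixed order, not depending on $\theta^*$, with $R_n=O(n^{-\min(\alpha,1/2)})$. Only the first $\delta n$ positions need be prescribed.

(iii) If the patterns are independent and identically distributed, with any frequencies, then $R_n\ge cn^{-1/(s-b)}$.

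*Proof:* Rescale the variables so that $\Delta=\mathrm{Id}$ and $\phi_i>0$. Let $u_i$ be the $i$th column of $\Sigma^{1/2}$. In the coordinates of Section 2, the pattern for variable $i$ projects on $u_i$, and the long pattern projects on the span of $u_1,\dots,u_b$. The recursion is linear, and the coefficient of $e_0$ in $e_n$ is

$$\Phi=(\mathrm{Id}-\gamma_nP_{r_n})\cdots(\mathrm{Id}-\gamma_1P_{r_1}).$$

(i) In the basis $u_1,\dots,u_s$, every $P_r$ has nonnegative entries. For single variables this follows from $u_i^Tu_l=\Sigma_{il}>0$. The long pattern fixes $u_i$ for $i\le b$, and for $i>b$ sends $u_i$ to

$$\phi_i\sum_{l\le b}\phi_lu_l\Big/\Big(1+\sum_{l\le b}\phi_l^2\Big).$$

So each factor $\mathrm{Id}+\gamma_k(1-\gamma_k)^{-1}P_{r_k}$ of $\Phi^{-1}$ is nonnegative. The spectral radius of a nonnegative matrix is at least its first diagonal entry, whence

$$\|\Phi^{-1}\|\ge\prod_{k:\ r_k\text{ long}}(1-\gamma_k)^{-1}.$$

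Long steps have determinant $(1-\gamma_k)^b$ and the others have determinant $1-\gamma_k$. Therefore

$$\|\Phi\|^{s-1}\ge\det\Phi\cdot\|\Phi^{-1}\|\ge\prod_{k\le n}(1-\gamma_k)^{b-1}=\Big(\frac a{n+a}\Big)^{b-1}.$$

Given the data and their order, the variance of $e_n$ due to $\zeta$ is at least $c\|\Phi\|^2$.

(ii) The $u_i$ verify (C2). Give the single variables weights proportional to $|u_i|^2$. Then $P(q)$ is proportional to $\mathrm{Id}+\phi\phi^T$, whose smallest eigenvalue has eigenspace $\phi^\perp$. The projections of the $u_i$ span $\phi^\perp$ and have pairwise inner products $-\phi_i\phi_l/|\phi|^2\ne0$. Hence (C3) holds for all $i<s-1$.

The long pattern shows that $\tau_{s-1}\ge\beta$, so Lemma 2 applies with $j=s-1$. Because the recursion is linear, there is no cubic term in the proof of Lemma 3. Thus (4) holds without stopping, after adding $C\gamma_k^2$ to $\epsilon_k$. The remaining steps are treated as in Theorem 2.

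(iii) The kernel of the long pattern has dimension $s-b$, and the compression of $P(q)$ to it has trace at most one. So $\lambda_1(q)\le1/(s-b)$. Now $E(e_n\mid\zeta)=\prod_k\{\mathrm{Id}-\gamma_kP(q)\}e_0$, and

$$\prod_{k\le n}\{1-\gamma_k\lambda_1(q)\}\ge\Big(\frac a{n+a}\Big)^{\lambda_1(q)}.\qquad∎$$

Take $s=2m+2$ and $b=m+2$, with $m\ge3$. Then $\beta>1/2$, so a fixed order gives $n^{-1/2}$, while random order is never faster than $n^{-1/m}$.

The correlations may be arbitrarily weak, but they are needed. If $\phi=0$, then $\Phi$ is diagonal and its last $s-b$ entries have product at least $a/(n+a)$. No order independent of $\zeta$ then improves on $n^{-1/(s-b)}$.

Note also that $\beta<\tau=b/s$. The threshold $\tau_j$ of Theorem 2 can therefore be the exact one when $j<s$.

## 4. A CONNECTION WITH MONOTONE MISSINGNESS

We now consider the asymptotic variance. Assume (C1), and that the complete-data model is differentiable in quadratic mean. Let the order be fixed for each $n$, with pattern frequencies tending to $p_r>0$, and let $P(p)$ be nonsingular. Assume also that $\max_{tn\le k\le n}|e_k|\to0$ in probability for every $t>0$.

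As usual, $\theta_n$ is called *regular* if the law of $\sqrt n\,e_n-h$ under $\theta^*+h/\sqrt n$ has a limit not depending on $h$. We use the convolution theorem (Hájek, 1970; van der Vaart, 1998, Chapter 8). Under local asymptotic Normality with nonsingular information $J$, the limit law of a regular estimator has $N(0,J^{-1})$ as a convolution factor. It equals that factor only if $\sqrt n\,e_n$ is $J^{-1}$ times the normalized score, up to $o_p(1)$.

**Theorem 5.** Under these conditions, suppose $\theta_n$ is regular and its limit law has finite covariance $V$.

(i) Necessarily $\tau>1/2$, and $(\det V)^{1/s}\ge\tau/(2\tau-1)$.

(ii) If the limit law is $N(0,P(p)^{-1})$, then the $P_r$ are orthogonal projections with nested ranges, and one of them is the identity.

*Proof:* Write $S_k=S_{r_k}(y_k,\theta^*)$. Pass to a subsequence along which the indicators of $r_{\lceil un\rceil}=r$ converge weakly to functions $q_r(u)$ on $(0,1]$. Put $P_u=P(q(u))$, and define

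$$\Phi'(u)=\Phi(u)P_u/u,\qquad\Phi(1)=\mathrm{Id}.$$

Fix $t\in(0,1)$. With probability tending to one, for $tn\le k\le n$,

$$|e_k|\le|e_n|+\Big|\sum_{l>k}\gamma_lS_l\Big|+\sum_{l>k}\gamma_lM_l|e_{l-1}| .$$

On this range $\max\gamma_lM_l=o_p(1)$ and $\sum\gamma_lM_l=O_p(1)$. Kolmogorov's inequality and Gronwall's inequality, applied backwards, give $\max|e_k|=O_p(n^{-1/2})$.

We may therefore linearize (1). The quadratic remainders and the martingale terms involving $DH_r+P_r$ contribute $O_p(n^{-1})$, leaving

$$\sqrt n\,e_n=\Phi(t)\sqrt n\,e_{\lfloor tn\rfloor}+\frac1{\sqrt n}\sum_{k>tn}\frac nk\,\Phi(k/n)S_k+o_p(1). \tag{6}$$

The two leading terms are independent. The second is asymptotically Normal with covariance

$$V_t=\int_t^1\Phi P_u\Phi^T\frac{du}{u^2}=\frac12\Big\{\mathrm{Id}-\frac{\Phi(t)\Phi(t)^T}t+\int_t^1\Phi\Phi^T\frac{du}{u^2}\Big\},$$

as is seen by differentiating $\Phi\Phi^T/u$.

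(i) By contiguity, (6) also holds under $\theta^*+h/\sqrt n$. By Le Cam's third lemma, its second term then has limiting mean $\{\mathrm{Id}-\Phi(t)\}h$. Dividing characteristic functions shows that $\theta_{\lfloor tn\rfloor}$ is regular.

That estimator can be computed from $\lfloor tn\rfloor$ complete observations. So the limiting covariance of $\sqrt n\,e_{\lfloor tn\rfloor}$ is at least $\mathrm{Id}/t$, and

$$V\succeq\frac{\Phi(t)\Phi(t)^T}t+V_t\succeq\frac12\,\mathrm{Id}+\frac12\int_t^1\Phi\Phi^T\frac{du}{u^2}.$$

Liouville's formula gives $\det\Phi(u)\ge u^{s\tau}$. By Minkowski's determinant inequality,

$$(\det V)^{1/s}\ge\frac12+\frac12\int_t^1u^{2\tau-2}\,du .$$

Let $t\to0$.

(ii) Here $\sqrt n\,e_n=P(p)^{-1}n^{-1/2}\sum_kS_k+o_p(1)$. Subtract this from (6). The terms with $k>tn$ are independent of the other leading terms, so their limiting variance must vanish. Since $t$ is arbitrary,

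$$\Phi(u)P_u/u=P(p)^{-1}P_u\quad\text{for almost every }u .$$

Put $\Gamma(u)=\int_0^uP_v\,dv$. Integrating, and using $\Gamma(1)=P(p)$, we find $\Phi(u)=P(p)^{-1}\Gamma(u)$. Hence

$$\Gamma(u)P_u=uP_u\quad\text{for almost every }u. \tag{7}$$

Let $\mathcal F_u$ be the kernel of $u\,\mathrm{Id}-\Gamma(u)$. Because $P_v\preceq\mathrm{Id}$, it consists of the vectors fixed by $P_v$ for almost every $v<u$. These subspaces decrease with $u$, so they change only finitely often.

On an interval where $\mathcal F_u$ is constant, almost every $P_u$ fixes $\mathcal F_u$ and, by (7), has range within it. Thus $P_u$ is the projection on $\mathcal F_u$. Projections are extreme points of $\{0\preceq P\preceq\mathrm{Id}\}$, so $P_r=P_u$ whenever $q_r(u)>0$. Each pattern has $q_r(u)>0$ on a set of positive measure, and the nesting follows. The largest projection is the identity because $P(p)$ is nonsingular. ∎

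The bound in (i) is the variance in Titterington's Theorem 1, with $\tau$ in place of $I/I_c$. When $P(p)=\tau\,\mathrm{Id}$, no regular estimator obtained from a fixed order has a smaller generalized variance than that formula gives.

For a multinomial with an arbitrary family of partitions, the condition in (ii) says that the partitions are nested and that the finest is the complete classification. It is then also sufficient. If the cases are taken from finest to coarsest, each run updates the class totals and preserves the conditional distributions within classes. Apart from the weight $a$, this is the factorized maximum likelihood estimate of Rubin (1974).

## 5. DISCUSSION

The condition that more than half the information be observed survives reordering, but its meaning changes. In random order it must hold in every direction. Under the conditions of Theorem 2 with $j=s$, it need hold only on average over directions, and only for one pattern. Theorems 1 and 5 show that, for the orders they cover, this weaker requirement cannot be relaxed.

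These results concern exponents and limits. We have not bounded the period of the schedules or the constants in Theorem 2, and both may be very large. Where the gains can be changed, the averaging recommended by Cappé and Moulines (2009) remains the practical remedy.

Three questions remain open. We have not determined the best exponent in general when some crossings are absent. We have not settled whether the critical exponents in Theorems 3 and 4 are themselves attained. Finally, except in Example 3.2, our lower bounds do not cover orders that inspect values before placing them.
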